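# Only a Logarithmic Speedup for Federated Learning under Data-Dependent Device Unavailability

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning must cope with devices that go offline. Gu, Huang, Zhang and Huang showed that, for a fixed availability pattern, the leading error term is governed by the average number $\bar\tau$ of inactive rounds and has a linear speedup in the number $N$ of devices. We show that no algorithm extends this guarantee to patterns that may depend on the samples the devices hold. Under the same bounded-variance assumption, $\bar\tau$ must be replaced by $\min\{\tau_{\max},N\bar\tau/\log N\}$, where $\tau_{\max}$ is the longest inactivity. Waiting for every device is therefore optimal until $\tau_{\max}$ reaches $N\bar\tau/\log N$. Beyond that point the speedup is only logarithmic. A new algorithm matches our lower bounds, up to a universal constant for smooth non-convex functions and up to a factor depending on the condition number for strongly convex functions.

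## 1 Introduction

In federated learning, a server trains a model with the help of many devices that keep their data locally [2]. Its main statistical promise is linear speedup: $N$ devices should reduce the variance of the gradient noise by a factor of $N$. The server, however, does not control when a device is online.

Gu et al. [1] proposed the algorithm MIFA for arbitrary, possibly adversarial, availability. On $\mu$-strongly convex problems with noise variance $\sigma^2$, its leading error after $T$ rounds of $K$ local steps is $O((\bar\tau+1)\sigma^2/(\mu NKT))$. The longest inactivity $\tau_{\max}$ enters only a term of order $1/T^2$, and they ask whether it can be removed even from there.

Their guarantee fixes the pattern first and then averages over the samples. Availability may thus depend on a device's data *distribution*, but it must be independent of the device's *samples*. Since the same user produces both, it is natural to ask whether this last restriction on the pattern can be lifted. We determine the cost of lifting it in terms of

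$$\tau_\star=\min\Big\{\tau_{\max},\ \frac{N\bar\tau}{\ln(eN)}\Big\}.$$

Our contributions are the following.

- We prove the lower bounds $\Omega\big(\tau_\star\sigma^2/(\mu NKT)\big)$ for strongly convex functions and, for zero-respecting algorithms, $\Omega\big(\sqrt{\tau_\star L\Delta\sigma^2/(NKT)}\big)$ for non-convex functions. They hold even if all devices have the same distribution and may skip, shuffle or reuse samples.
- We give an algorithm, the *quota race*, which shows that $\tau_\star$ is the right quantity, logarithm included. It needs no assumption on the noise beyond bounded variance.
- We show that the loss already occurs in the Bernoulli participation model of [1] when each participation probability depends on the device's own samples.
- We show that the strongly convex rate of [1] remains attainable when availability reacts only to past gradients.

## 2 Related work

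**Federated learning with unavailable devices.** The closest work is [1], whose lower bounds use fixed periodic patterns. Yan et al. [3] studied a similar algorithm. Tyurin and Richtárik [4] and Tyurin [5] obtained tight time complexities for fixed and for arbitrarily varying worker speeds, with speeds independent of the gradient noise. Our lower bounds replace the inactivity parameter of [1] by one that is larger by a factor of up to $N/\ln(eN)$. They do not contradict these works, which use a weaker criterion.

**Data-dependent delays and sample sizes.** Dahan et al. [6] analyze asynchronous momentum methods under data-dependent delays, assuming bounded stochastic gradients. Estimation from adaptively collected data is studied in [7, 8]. Kirichenko and Grünwald [9] consider a single stream with an adversarial sample size, and place the worst case inside the expectation as we do. To our knowledge, no minimax rate was known for federated optimization under this criterion.

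**Techniques that we borrow.** Rare large observations are the usual source of lower bounds for mean estimation under bounded variance [10]. The non-convex hard function and its Bernoulli oracle come from [11, 12], and set shifting is due to Erdős, Ko and Rado [13]. Our upper bounds use the description-length principle of adaptive data analysis [14], the median of means in metric spaces [15], and Lepski's selection among confidence levels, as in [10]. Weighting a response by the gap that precedes it appears in [16].

## 3 Problem Setup

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$ from an initial point $w_1$, and write $f^*=\inf f$. Device $i$ holds i.i.d. samples $\xi_{i,1},\xi_{i,2},\dots$, independent across devices. Consecutive groups of $K$ samples are called *batches*. An oracle call on device $i$ chooses a point $w$ and an index $k$, and returns $\tilde\nabla f_i(w,\xi_{i,k})$. The assumptions are those of [1].

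**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** For each fixed $w$, the vector $\tilde\nabla f_i(w,\xi)$ has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.

**Assumption 3** (Section 5 only). Each $f_i$ is $\mu$-strongly convex.

A *pattern* $\mathcal A$ lists the sets $\mathcal A(1),\dots,\mathcal A(T)$ of active devices, with $\mathcal A(1)=[N]$. The number of inactive rounds is $\tau(t,i)=t-\max\{t'\le t:i\in\mathcal A(t')\}$. Given $1\le\bar\tau\le\tau_{\max}\le T$, let $\mathcal P$ be the set of patterns with

$$\frac1{NT}\sum_{t,i}\tau(t,i)\le\bar\tau,\qquad \max_{t,i}\tau(t,i)\le\tau_{\max}.$$

Every such pattern satisfies Assumption 4 of [1] with $t_0=\tau_{\max}$.

An algorithm knows the problem parameters and learns $\mathcal A(t)$ in round $t$. Each active device then makes at most $K$ oracle calls, which may depend on all earlier answers and on a random seed. The algorithm is *sequential* if a device that has been active $n$ times has used only its first $n$ batches. All our algorithms are sequential, while our two main lower bounds do not require this.

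Gu et al. bound $\max_{\mathcal A\in\mathcal P}\mathbb E[\text{error}]$. We study

$$\mathbb E\Big[\max_{\mathcal A\in\mathcal P}\text{error}\Big],\tag{1}$$

the worst expected error when the pattern may depend arbitrarily on the samples and the seed. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 4 Patient SGD and the Quota Race

The two criteria coincide for an algorithm whose output does not depend on the pattern. *Patient SGD* is such an algorithm. In each step it waits for one new batch from every device and uses the average gradient. It stops after exactly

$$M_0=\Big\lceil\frac{T}{32\tau_w}\Big\rceil\ \text{ steps},\qquad \tau_w=\min\{\tau_{\max},N\bar\tau\}.$$

These steps always finish within $\lceil T/2\rceil$ rounds (Lemma B.1).

A faster algorithm must accept fewer samples from slow devices. The pattern can then steer the iterates toward points where later samples are misleading, and Assumption 2 gives no protection at such points. We limit this influence by rounding the numbers of accepted batches down to a *quota vector* from a small family.

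Families of different sizes suit different patterns, so we run one copy of the optimizer, called a *track*, for each size. The average inactivity budget is too small to stall all the tracks.

Let $\Lambda=\lfloor\frac18\log_2N\rfloor$. For each $G\le N$, fix a partition of the devices into $G$ groups of size at most $2N/G$.

**Algorithm 1 (Quota race).** The inputs are a starting point, a number of rounds $H$, a number of updates $M\le H/2$, a set of levels $I\subseteq\{1,\dots,\Lambda\}$ and an update rule.

1. Let $W=\lfloor H/(2M)\rfloor$, and let $u$ be the largest power of two not exceeding $M|I|W^2/(32NT\bar\tau)$. Start one track for each $l\in I$. Each track has its own point and its own read position in each device's samples.
2. Repeat the following for $2M$ consecutive windows of $W$ rounds.
   - *Devices.* For $l\in I$ and $1\le k\le4^lu$, task $(l,k)$ evaluates, at the point of track $l$, the $k$-th batch after that track's read position. A device performs one task per active round, in increasing order of $2^lk$.
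   - *Server.* Let $n_i$ be the number of active rounds of device $i$ in this window. For each $l\in I$, put $b=4^l$ and $D_r=\{i:n_i<4^{l-r+1}u\}$. Call level $l$ *good* if $|D_r|<b2^{-r}$ for all $0\le r\le2l$.
   - *Quotas.* For a good level and $r<2l$, take the partition into $b8^r$ groups, and let $U_r$ be the union of the groups that meet $D_r$. Put $U_{2l}=\emptyset$. The quota of device $i$ is $m_i=bu8^{-r_i}$, where $r_i=\min\{r:i\notin U_r\}$.
   - *Updates.* Each good track updates its point using the first $m_i$ batches of each device $i$, and advances its read positions by $m_i$. All other results are discarded.
3. Return the point and read positions of the first track to make $M$ updates, breaking ties by level.

The update rules use the following estimator, where $q$ is a power of two. Split each device's accepted batches into $2bq$ equal parts. Let $Y_j$ be the average, over devices, of the mean gradient in part $j$. Let $\hat g_q$ be the $Y_j$ for which the smallest ball centered at $Y_j$ and containing more than half of the points has the least radius.

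## 5 Minimax analysis for strongly convex objective functions

Let $\hat w$ be the output, $w_*$ the minimizer, $R=\|w_1-w_*\|$ and $\kappa=L/\mu$.

**Theorem 5.1.** *For every algorithm there is a one-dimensional problem satisfying Assumptions 1–3, with $f_1=\dots=f_N$, such that*

$$\mathbb E\max_{\mathcal A\in\mathcal P}\big[f(\hat w)-f^*\big]\ge\frac{\tau_\star\sigma^2}{32\,\mu NKT}.$$

In the construction, only rare samples carry information, and each device is paced so that it never reaches its first rare sample. The device with the $j$-th earliest rare sample needs a period of about $\tau_\star/j$. The total inactivity is then a harmonic sum, which explains the logarithm. A shifting argument shows that no other way of accessing the samples helps.

**Theorem 5.2.** *Let Assumptions 1–3 hold.*

*(a) Patient SGD satisfies*

$$\mathbb E\max_{\mathcal A\in\mathcal P}\big[f(\hat w)-f^*\big]=O\Big(\frac{\tau_w\sigma^2}{\mu NKT}+\frac{L^2R^2\tau_w^2}{\mu T^2}\Big).$$

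*(b) There is a universal constant $C$ such that, for $T\ge C\kappa^2N^2\bar\tau$, patient SGD followed by a sequence of quota races satisfies*

$$\mathbb E\max_{\mathcal A\in\mathcal P}\big[f(\hat w)-f^*\big]=O\Big(\frac{\kappa^2\bar\tau\sigma^2}{\mu KT\ln(eN)}+\frac{L^2R^2\tau_w^2}{\mu T^2}\Big).$$

For fixed $\kappa$ and large $T$, the minimax value of (1) is thus of order $\tau_\star\sigma^2/(\mu NKT)$.

**Remark 5.1.** If $\tau_{\max}\le N\bar\tau/\ln(eN)$, part (a) matches Theorem 5.1 up to a universal constant. In this range $\tau_{\max}$ governs the *leading* term, and refusing to wait for stragglers gains at most a constant factor.

The hard patterns depend on samples that have not been used yet. The next result shows that this is necessary.

**Proposition 5.3.** *Let Assumptions 1–3 hold. Suppose that $\mathcal A\in\mathcal P$ almost surely, and that $\mathcal A(t)$ depends only on the oracle answers before round $t$ and on independent randomness. Then some algorithm satisfies*

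$$\mathbb E\big[f(\hat w)-f^*\big]=O\Big(\frac{\bar\tau\sigma^2}{\mu NKT}+\frac{L^2R^2\tau_{\max}^2}{\mu T^2}\Big).$$

### 5.1 Case Study: Bernoulli participation correlated with the samples

Suppose that, in each round after the first, device $i$ is active independently with probability $p_i$. Gu et al. show that the rate of MIFA depends on the average of $1/p_i$, whereas methods that wait pay $1/p_{\min}$. This advantage can vanish without any coordination among devices and without access to the algorithm's seed.

**Proposition 5.4.** *Let $1/T\le p_{\min}\le1$. There are two problems satisfying Assumptions 1–3, and i.i.d. probabilities $p_i\ge p_{\min}$, each a function of the samples of device $i$ alone, such that*

$$\mathbb E[1/p_i]\le1+\frac{2\ln(eN)}{Np_{\min}},$$

*while every sequential algorithm satisfies, on one of the two problems,*

$$\mathbb E\big[f(\hat w)-f^*\big]\ge\frac{\sigma^2}{200\,\mu NKT\,p_{\min}}.$$

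For example, $p_{\min}=\ln(eN)/N$ gives $\mathbb E[1/p_i]\le3$, and yet the error is $\Omega(\sigma^2/(\mu KT\ln(eN)))$.

## 6 Minimax result for non-convex objective functions

Let $w_1=0$ and $f(0)-f^*\le\Delta$. As in [1], we judge an algorithm by its best iterate. Let $\mathcal E$ be the least value of $\|\nabla f(w)\|^2$ over its query points. An algorithm is *zero-respecting* if each query point is supported on coordinates that were nonzero in some earlier answer.

**Theorem 6.1.** *Let $T\ge\tau_\star\max\{NKL\Delta/\sigma^2,\ \sigma^2/(NKL\Delta)\}$. There is a problem satisfying Assumptions 1 and 2, with $f_1=\dots=f_N$, on which every zero-respecting algorithm has*

$$\mathbb E\max_{\mathcal A\in\mathcal P}\mathcal E=\Omega\Bigg(\sqrt{\frac{\tau_\star L\Delta\sigma^2}{NKT}}\Bigg).$$

**Theorem 6.2.** *Let Assumptions 1 and 2 hold. For all $T$ above a threshold depending only on $N,K,\bar\tau,\tau_{\max}$ and $L\Delta/\sigma^2$, some zero-respecting algorithm has*

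$$\mathbb E\max_{\mathcal A\in\mathcal P}\mathcal E=O\Bigg(\sqrt{\frac{\tau_\star L\Delta\sigma^2}{NKT}}\Bigg).$$

**Remark 6.1.** The fixed-pattern counterpart is Theorem C.1 of [1], which has $\bar\tau$ in place of $\tau_\star$. That theorem also assumes Lipschitz Hessians and almost surely bounded noise. Our instance belongs to the family behind the non-convex lower bound of [1], in which both of these constants grow with $T$.

## 7 Conclusions and Discussions

The strongly convex rate of Gu et al. extends to availability that reacts to the past, but not to availability with arbitrary dependence on the samples. In the latter case $\tau_\star$ replaces $\bar\tau$, for both strongly convex and non-convex functions.

Our results have three limitations. First, the hard instances use rare gradients whose size grows with $T$. Assumption 2 permits this, but the bounds make no claim about light-tailed noise. Second, we do not know whether Theorem 5.2(b) needs any dependence on $\kappa$ in its leading term. Third, we do not address whether $\tau_{\max}$ can be removed from the second-order term of MIFA for fixed patterns.

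## A Proofs of the lower bounds

### A.1 Additional notation

Let $\mathcal H$ be the set of integer vectors $h$ with $1\le h_i\le\tau_{\max}+1$ and $\sum_i(h_i-1)\le2N\bar\tau$. In the *periodic pattern* $h$, device $i$ is active in rounds $1,1+h_i,1+2h_i,\dots$. It is therefore active $\lceil H/h_i\rceil$ times in the first $H$ rounds.

Over any initial segment, the average of $\tau(t,i)$ is at most $(h_i-1)/2$. Hence every concatenation of initial segments of such patterns, of total length $T$, lies in $\mathcal P$.

Let $z_{i,k}$ be i.i.d. Bernoulli($\pi$) variables. Let $G_i$ be the number of batches of device $i$ before the first batch containing a one. Then $\mathbb P(G_i=g)\le K\pi$ for every $g\ge0$. Consequently, if $g_0\ge1$ and $K\pi=1/(8Ng_0)$, then

$$\mathbb P(G_i<g_0)\le\frac1{4N},\qquad \mathbb E\Big[\frac{\mathbf 1\{g_0\le G_i\le Ng_0\}}{G_i}\Big]\le\frac{\ln(eN)}{8Ng_0}.\tag{2}$$

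### A.2 Preliminary lemmas

**Lemma A.1 (Shifting).** *For $h\in\mathcal H$ and $i\in[N]$, let $B_i(h)\subset\mathbb N$ be a fixed set of size at most the integer $c_i(h)$. Then*

$$\mathbb P\big(\exists h\ \forall i\ \forall k\in B_i(h):z_{i,k}=0\big)\ \ge\ \mathbb P\big(\exists h\ \forall i\ \forall k\le c_i(h):z_{i,k}=0\big).$$

*Proof.* Enlarging the sets can only decrease the left side, so assume $|B_i(h)|=c_i(h)$. Choose $n$ such that all the sets lie in $[n]$. Let $\mathcal F$ consist of the subsets of $[N]\times[n]$ that contain $\{(i,k):k\in B_i(h)\}$ for some $h$. This family is closed under supersets, and the left side is the probability that the zero set of $z$ belongs to it.

Take $a=(i,k)$ and $a'=(i,k')$ with $k<k'$. The corresponding shift replaces $a'$ by $a$ in each member that contains $a'$ but not $a$, unless the resulting set is already a member. This map is injective and preserves the size of every row. It therefore preserves the probability of the family.

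The shift also preserves closure under supersets. For $V$ avoiding $a$ and $a'$, let $(\phi_0,\phi_1,\phi_2,\phi_3)$ be the membership indicators of $V$, $V\cup\{a\}$, $V\cup\{a'\}$ and $V\cup\{a,a'\}$. After the shift they are $(\phi_0,\ \phi_1\vee\phi_2,\ \phi_1\wedge\phi_2,\ \phi_3)$. Each entry is still increasing in $V$, and the middle entries still lie between the outer ones.

A shift that changes the family decreases the sum of all column indices over all members. Repeated shifting thus ends at a family that no shift changes. For each $h$, this family has a member with row sizes $c_i(h)$. Being stable under shifts, it contains $\{(i,k):k\le c_i(h)\}$, and hence all supersets of that set. Its probability is therefore at least the right side. ∎

**Lemma A.2 (Hiding all rare samples).** *Let $H\ge\tau_\star$ be an integer and $\pi=\tau_\star/(8NKH)$. Suppose that $|B_i(h)|\le K\lceil H/h_i\rceil$ for all $i$ and $h$. With probability at least $1/2$, some $h\in\mathcal H$ has $z_{i,k}=0$ for all $i$ and all $k\in B_i(h)$.*

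*Proof.* By Lemma A.1, it suffices to find, with probability at least $1/2$, an $h\in\mathcal H$ with $\lceil H/h_i\rceil\le G_i$ for all $i$. We apply (2) with $g_0=H/\tau_\star$.

With probability at least $3/4$, all $G_i\ge g_0$. The sum of $H/G_i$ over devices with $g_0\le G_i\le Ng_0$ has mean at most $\tau_\star\ln(eN)/8\le N\bar\tau/8$. By Markov's inequality, this sum is at most $N\bar\tau$ with probability at least $7/8$. The sum over devices with $G_i>Ng_0$ is always at most $\tau_\star\le N\bar\tau$.

Both events hold with probability at least $5/8$. In that case take $h_i=\lceil H/G_i\rceil$. Then $h_i-1\le H/G_i\le\tau_{\max}$ and $\sum_i(h_i-1)\le2N\bar\tau$, so $h\in\mathcal H$. Also $\lceil H/h_i\rceil\le G_i$. ∎

### A.3 Proof of Theorem 5.1

Let $\pi=\tau_\star/(8NKT)$. For $s\in\{-1,1\}$, give every device

$$f^s(w)=\frac\mu2w^2-s\sigma\sqrt\pi\,w,\qquad \tilde\nabla f^s(w,z)=\mu w-\frac{s\sigma}{\sqrt\pi}\,z.\tag{3}$$

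The oracle is unbiased with variance $\sigma^2(1-\pi)$, and the minimizer is $s\sigma\sqrt\pi/\mu$. At any point, the suboptimalities for the two signs sum to at least $\pi\sigma^2/\mu$.

Fix the seed. For each $h\in\mathcal H$, simulate the algorithm on the periodic pattern $h$, answering every call with $\mu w$. Let $B_i(h)$ be the set of sample indices that device $i$ uses. These sets do not depend on $z$, and $|B_i(h)|\le K\lceil T/h_i\rceil$.

By Lemma A.2, with probability at least $1/2$ there is an $h$ for which all these samples are zero. For that pattern, the real runs on both problems coincide with the simulation, so they have the same output. The two values of (1) therefore sum to at least $\pi\sigma^2/(2\mu)$. One of them is at least $\pi\sigma^2/(4\mu)$, as claimed. ∎

### A.4 Proof of Proposition 5.4

Use the problems (3) with $g_0=8Tp_{\min}\ge8$ and $K\pi=1/(8Ng_0)$. Define

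$$p_i=\min\Big\{1,\ \frac{\max\{G_i,g_0\}}{8T}\Big\}\ge p_{\min}.$$

Splitting at $g_0$ and $Ng_0$ and using (2),

$$\mathbb E[1/p_i]\le1+\frac{8T}{Ng_0}\Big(\frac14+\frac{\ln(eN)}8+1\Big)\le1+\frac{2\ln(eN)}{Np_{\min}}.$$

Let $n_i$ be the number of active rounds of device $i$. Given $G_i=g\ge g_0$, the event $n_i>g$ has probability at most $\binom Tg p_i^g\le(e/8)^g$. Hence

$$\mathbb P(n_i>G_i)\le K\pi\Big(\lceil g_0\rceil+\sum_{g\ge1}(e/8)^g\Big)\le2g_0K\pi=\frac1{4N}.$$

With probability at least $3/4$, a sequential algorithm thus sees only zeros, and returns the same point on both problems. One of its two expected errors is at least $3\pi\sigma^2/(8\mu)=3\sigma^2/(512\mu NKTp_{\min})$. ∎

### A.5 Proof of Theorem 6.1

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By [12, Lemma 2], for every $d$ there is a function $F_d:\mathbb R^d\to\mathbb R$ with the following properties:

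- $F_d(0)-\inf F_d\le12d$;
- $\nabla F_d$ is $152$-Lipschitz and $\|\nabla F_d\|_\infty\le23$;
- $\operatorname{prog}(\nabla F_d(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla F_d(x)\|\ge1$ whenever $\operatorname{prog}(x)<d$.

**The instance.** Let $H_0=\sqrt{\tau_\star\sigma^2T/(NKL\Delta)}$. The hypothesis on $T$ gives $\tau_\star\le H_0\le T$. Set

$$H=\lceil H_0\rceil,\quad J=\lceil T/H\rceil,\quad d=4J,\quad \pi=\frac{\tau_\star}{8NKH},\quad \epsilon^2=\min\Big\{\frac{L\Delta}{1824\,d},\ \frac{\pi\sigma^2}{529}\Big\}.$$

Since $H_0\le H\le2H_0$ and $d\le8T/H$, we have $\epsilon^2=\Omega\big(\sqrt{\tau_\star L\Delta\sigma^2/(NKT)}\big)$.

Give every device $f(w)=\frac{152\epsilon^2}{L}F_d\big(\frac{Lw}{152\epsilon}\big)$. This function is $L$-smooth with initial gap at most $\Delta$, and $\|\nabla f(w)\|\ge\epsilon$ if $\operatorname{prog}(w)<d$.

A sample consists of $d$ independent Bernoulli($\pi$) bits $z^1,\dots,z^d$. At $w$, put $r=\operatorname{prog}(w)+1$. The oracle returns $\nabla f(w)$, with coordinate $r$ multiplied by $z^r/\pi$ if $r\le d$. It is unbiased with variance at most $529\epsilon^2/\pi\le\sigma^2$.

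Call the bits $z^r$ of all samples *layer $r$*. As long as a zero-respecting algorithm uses only samples with $z^r=0$, all its queries and answers have $\operatorname{prog}<r$, and no higher layer is read.

**The pattern.** Divide the rounds into $J$ epochs of length at most $H$. We schedule them through trials $r=1,\dots,d$, maintaining the following invariant. Before trial $r$, the scheduled epochs and their transcript are determined by the seed and the layers below $r$, and all queries and answers so far have $\operatorname{prog}<r$.

In trial $r$, simulate the next epoch under each $h\in\mathcal H$ with layer $r$ set to zero. The sets $B_i(h)$ of samples used in that epoch are determined by the seed and the lower layers. By Lemma A.2, with conditional probability at least $1/2$, the true layer $r$ vanishes on these sets for some $h$.

If so, the trial succeeds. We schedule the first such $h$, and the real run coincides with the simulation. Otherwise we schedule nothing. The invariant is preserved in both cases. Once all epochs are scheduled, we count the remaining trials as successes.

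The number of successes stochastically dominates $\mathrm{Bin}(4J,1/2)$, so it is at least $J$ with probability at least $1/2$. In that case we have built a pattern in $\mathcal P$ under which every query has $\operatorname{prog}<d$. Hence $\mathbb E\max_{\mathcal A}\mathcal E\ge\epsilon^2/2$. ∎

## B Proofs of the upper bounds

### B.1 Preliminary lemmas

Call an interval of rounds a *wait* of device $i$ if that device is inactive in all its rounds except possibly the last.

**Lemma B.1 (Waits).** *Let $\mathcal A\in\mathcal P$. Every wait has length at most $2\tau_{\max}$. In any collection of waits in which those of the same device are disjoint, the squared lengths sum to at most $4NT\bar\tau$. Consequently, patient SGD finishes within $\lceil T/2\rceil$ rounds.*

*Proof.* During the first $g-1$ rounds of a wait of length $g$, the values $\tau(t,i)$ are at least $1,\dots,g-1$. So $g\le\tau_{\max}+1\le2\tau_{\max}$, and the sum of $\tau(t,i)+1$ over the wait is at least $g^2/2$. The sum of $\tau(t,i)+1$ over all $t$ and $i$ is at most $2NT\bar\tau$. This proves the first two claims.

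Continue the patient steps throughout the first $\lceil T/2\rceil$ rounds. This cuts those rounds into $J$ steps, the last possibly unfinished, and each step is a wait of some device. The first claim gives $J\ge T/(4\tau_{\max})$. The second, with Cauchy–Schwarz, gives $J\ge T/(16N\bar\tau)$.

If $T\ge32\tau_w$, it follows that $J-1\ge T/(32\tau_w)$, so $J-1\ge M_0$. Otherwise $M_0=1$, and the first step ends in round 1. ∎

**Lemma B.2 (A standard SGD bound).** *Let Assumptions 1 and 3 hold. Run $M$ steps of SGD from $x_1=w_1$, with conditionally unbiased gradients of mean squared error $v_s$ and step sizes $\gamma_s=2/(\mu(s+a))$, where $a=4\kappa$. The average $\bar x$ of $x_1,\dots,x_M$ with weights proportional to $s+a-1$ satisfies*

$$\mathbb E f(\bar x)-f^*\le\frac{16L^2R^2+4\sum_sv_s}{\mu M^2}.$$

*Proof.* Let $d_s=\mathbb E\|x_s-w_*\|^2$. Strong convexity, $\|\nabla f\|^2\le2L(f-f^*)$ and $\gamma_s\le1/(2L)$ give

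$$d_{s+1}\le(1-\mu\gamma_s)d_s-\gamma_s\mathbb E[f(x_s)-f^*]+\gamma_s^2v_s.$$

Multiplying by $(s+a-1)/\gamma_s$ and telescoping yields

$$\sum_s(s+a-1)\,\mathbb E[f(x_s)-f^*]\le\frac{\mu a^2R^2}2+\frac2\mu\sum_sv_s.$$

The weights sum to at least $M^2/2$, and convexity finishes the proof. ∎

### B.2 Properties of the quota race

Throughout, $b=4^l$, so $4\le b\le N^{1/4}$. Since $W\ge H/(4M)$,

$$u\ge\frac{|I|H^2}{1024\,MNT\bar\tau}.\tag{4}$$

Let $Q$ be the largest $q$ that the update rule uses. In this subsection we assume

$$u\ge2QN^{3/4}.\tag{5}$$

The thresholds defining $D_r$ are then integers. Each quota is a power of two with $m_i\ge u/b^2\ge2bQ$, so it can be split into $2bq$ equal parts.

**Lemma B.3 (Some track finishes).** *For every $\mathcal A\in\mathcal P$, some level is good in at least $M$ windows.*

*Proof.* In a given window, put $y_i=\sqrt{4u/(n_i+1)}$. At level $l$, we have $i\in D_r$ if and only if $2^ly_i\ge2^r$. If $l$ is not good, then $|D_r|\ge4^l2^{-r}$ for some $r\ge0$, and therefore

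$$\sum_{i:\,2^{-l}\le y_i}2^{-l}y_i\ge4^{-l}2^r|D_r|\ge1.$$

Summing over $l$, the number of levels that are not good is at most $2\sum_iy_i^2=8u\sum_i1/(n_i+1)$.

The window splits into at most $n_i+1$ waits of device $i$, whose squared lengths sum to at least $W^2/(n_i+1)$. By Lemma B.1, the sum of $1/(n_i+1)$ over all windows and devices is at most $4NT\bar\tau/W^2$.

Thus at most $32uNT\bar\tau/W^2\le M|I|$ of the $2M|I|$ window–level pairs are not good. The claim follows by averaging over levels. ∎

**Lemma B.4 (Quotas).** *At a good level, each device $i$ has evaluated at least $m_i$ batches for that track, and $\sum_i1/m_i\le33N/(bu)$. Over all patterns, the track has at most $e^{8bM}$ possible lists of at most $M$ quota vectors, including the empty list.*

*Proof.* For any integer $j$, the number of tasks $(l',k)$ with $2^{l'}k\le8^ju$ is at most

$$\sum_{l'\le j}4^{l'}u+\sum_{l'>j}8^j2^{-l'}u\le4^{j+1}u.$$

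At a good level $D_{2l}=\emptyset$, so $D_r\subseteq U_r$ for all $r\le2l$. Hence $i\notin D_{r_i}$, that is, $n_i\ge4^{j+1}u$ for $j=l-r_i$. The device has therefore completed all tasks $(l,k)$ with $k\le8^j2^{-l}u=m_i$.

The partitions exist because $b8^r\le b^4\le N$. The set $U_r$ is a union of at most $b2^{-r}$ of the $b8^r$ groups, so $|U_r|\le2N16^{-r}$. If $r_i\ge1$, then $i\in U_{r_i-1}$. Therefore

$$bu\sum_i\frac1{m_i}=\sum_i8^{r_i}\le N+\sum_{r\ge0}8^{r+1}\cdot2N16^{-r}=33N.$$

Finally, the inequality $\sum_{j\le k}\binom nj\le(en/k)^k$ shows that $U_r$ has at most $(e16^r)^{b2^{-r}}$ possible values. The product over $r$ is at most $e^{(2+2\ln16)b}\le e^{7.6b}$. The number of lists is thus at most $2e^{7.6bM}\le e^{8bM}$. ∎

Once its starting state and its list of quota vectors are fixed, a track no longer depends on the pattern. Its read positions are deterministic, and each update uses samples independent of the current point. The next lemma concerns such a fixed list. Put

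$$v=\frac{66\sigma^2}{NKu}.$$

**Lemma B.5 (One update).** *Conditionally on the samples accepted before an update at $x$, for every $y>0$,*

$$\mathbb P\big(\|\hat g_q-\nabla f(x)\|^2>36\,qvy\big)\le y^{-bq}.$$

*Proof.* The $2bq$ vectors $Y_j$ are independent with mean $\nabla f(x)$. By Lemma B.4, each has variance at most $\frac{2bq\sigma^2}{N^2K}\sum_i1/m_i\le qv$.

Let $t^2=4qvy$, and suppose that more than half of the $Y_j$ lie within $t$ of $\nabla f(x)$. Then the selected ball has radius at most $2t$ and contains one of these points. So $\|\hat g_q-\nabla f(x)\|\le3t$.

Otherwise, at least $bq$ of the $Y_j$ lie farther than $t$. By Markov's inequality and independence, this has probability at most $4^{bq}(qv/t^2)^{bq}=y^{-bq}$. ∎

### B.3 Proof of Theorem 5.2

The output of patient SGD does not depend on the pattern. Lemma B.2 with $M=M_0$ and $v_s\le\sigma^2/(NK)$ gives (a). If $\Lambda<2$, then $N$ is bounded and (b) follows from (a). Assume from now on that $\Lambda\ge2$.

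**The algorithm.** Let $x_0$ be the output of patient SGD. Put $S=\lfloor\log_2\Lambda\rfloor$ and $a_s=2^{s-S-1}$ for $1\le s\le S$. Then $a_s\ge1/\Lambda$ and $\sum_sa_s\le1$. Let $M$ be the power of two in $[3\kappa,6\kappa)$.

In the remaining rounds, run $S$ races, each starting from the point and read positions that the previous stage returns. Race $s$ has $H_s=\lfloor a_sT/2\rfloor$ rounds and uses the next $\lfloor a_s\Lambda\rfloor$ levels, so later races use higher levels. Its update rule is $x\leftarrow x-\hat g_M/L$. Write $x_s$ for its output, and return $x_S$.

We have $H_s\ge a_sT/4\ge T/(4\Lambda)$ and $\Lambda^2\le N^{1/4}$. By (4), the hypothesis $T\ge C\kappa^2N^2\bar\tau$ ensures both $H_s\ge2M$ and (5) with $Q=M$.

**Gradient errors.** Consider an update of track $l$ in race $s$. It depends on the pattern only through the quota lists of the earlier winners and the current list of track $l$. The earlier winners have distinct levels below $l$. By Lemma B.4, the number of possibilities is at most

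$$\prod_{l'\le l}e^{8M4^{l'}}\le e^{11Mb}.$$

Let $\delta_s$ be the largest norm of a gradient error in race $s$, over all tracks, updates and patterns. Lemma B.5 with $q=M$ and a union bound give, for $y\ge2$,

$$\mathbb P\big(\delta_s^2>36e^{11}Mvy\big)\le\sum_{l\ge1}y^{-M4^l}\le2y^{-4}.$$

Integrating and using (4),

$$\mathbb E\delta_s^2=O(Mv)=O\Big(\frac{\kappa^2\bar\tau\sigma^2}{KT\Lambda\,a_s^3}\Big).$$

**Descent.** By smoothness and strong convexity, a step with gradient error $\zeta$ satisfies

$$f(x^+)-f^*\le f(x)-f^*-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|\zeta\|^2}{2L}\le\Big(1-\frac1\kappa\Big)(f(x)-f^*)+\frac{\|\zeta\|^2}{2L}.$$

Since $(1-1/\kappa)^M\le1/16$, every pattern in $\mathcal P$ has

$$f(x_S)-f^*\le16^{-S}(f(x_0)-f^*)+\frac1{2\mu}\sum_{s=1}^S16^{s-S}\delta_s^2.$$

The right side does not depend on the pattern. We have $16^{-S}\le2/\Lambda$, $\sum_s16^{s-S}a_s^{-3}\le16$ and $\Lambda=\Omega(\ln(eN))$. Taking expectations, and applying (a) with $\tau_w\le N\bar\tau$ in its first term, proves (b). ∎

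### B.4 Proof of Theorem 6.2

By [17], $M_0$ steps of SGD with variance $v_0$ and step size $\min\{1/L,\sqrt{\Delta/(Lv_0M_0)}\}$ have average expected squared gradient norm $O\big(L\Delta/M_0+\sqrt{L\Delta v_0/M_0}\big)$. With $v_0=\sigma^2/(NK)$, patient SGD therefore proves the theorem if $\tau_\star=\tau_{\max}$ or $\Lambda=0$.

**The algorithm.** In the remaining case, run one race with $H=T$, $I=\{1,\dots,\Lambda\}$ and

$$M=\Bigg\lceil\sqrt{\frac{L\Delta K\Lambda T}{\bar\tau\sigma^2}}\Bigg\rceil,\qquad \epsilon^2=\frac{L\Delta}M,\qquad \gamma=\frac\epsilon L.$$

Let $Q$ be the least power of two with $Q\ge\sqrt M$. As $T$ grows, $M$ and $u$ grow like $T^{1/2}$, while $Q$ grows like $T^{1/4}$. For large $T$ we thus have $M\le T/2$ and (5), and (4) gives $v=O(\epsilon^2)$.

For $q\in\{1,2,4,\dots,Q\}$, let $\rho_q=6e\sqrt{qv}$. An update takes the least $q$ such that $\|\hat g_q-\hat g_{q'}\|\le2\rho_{q'}$ for all $q'\ge q$. It then moves a distance $\gamma$ in the direction $-\hat g_q$, or stays in place if $\hat g_q=0$. This algorithm is zero-respecting.

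**Gradient errors.** Fix a track and a list of $M$ quota vectors, and let $x_0=0,x_1,\dots,x_M$ be the resulting points. Let $X_s$ be the largest $q$ with $\|\hat g_q-\nabla f(x_s)\|>\rho_q$, or $0$ if there is none. By Lemma B.5, conditionally on the earlier updates,

$$\mathbb E\,e^{bX_s}\le1+\sum_qe^{bq}e^{-2bq}\le e^b.$$

Hence $\mathbb P(\sum_{s<M}X_s>10M)\le e^{-9bM}$. By Lemma B.4, outside an event of probability at most $\sum_{l\ge1}e^{-4^lM}\le e^{-M}$, all tracks and lists satisfy

$$\sum_{s<M}X_s\le10M.\tag{6}$$

Let $\zeta_s$ be the error of the selected estimate. If $X_s<Q$, then $q_0=\max\{1,2X_s\}$ passes the selection test. The selected estimate is then within $2\rho_{q_0}$ of $\hat g_{q_0}$, so

$$\|\zeta_s\|\le3\rho_{q_0}=O\big(\epsilon(1+X_s)\big).$$

Under (6), at most $10M/Q\le10\sqrt M$ updates have $X_s=Q$.

**Descent.** For a nonzero $g=\nabla f(x)+\zeta$, the inner product $\langle\nabla f(x),g/\|g\|\rangle$ is at least $\|\nabla f(x)\|-2\|\zeta\|$, and also at least $-\|\nabla f(x)\|$. Smoothness therefore gives

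$$f(x_{s+1})\le f(x_s)-\gamma\|\nabla f(x_s)\|+2\gamma\min\{\|\zeta_s\|,\|\nabla f(x_s)\|\}+\frac{L\gamma^2}2.$$

This also holds when $g=0$.

Let $\Gamma=\max_{s\le M}(f(x_s)-f^*)$, so that $\|\nabla f(x_s)\|\le\sqrt{2L\Gamma}$. We use this bound for the updates with $X_s=Q$, and the bound on $\zeta_s$ for the others. Since $M\gamma\epsilon=ML\gamma^2=\Delta$, summing under (6) gives, for every $k\le M$,

$$f(x_k)-f^*+\gamma\sum_{s<k}\|\nabla f(x_s)\|\le O(\Delta)+20\sqrt{2\Delta\Gamma}.$$

Maximizing over $k$ shows that $\Gamma=O(\Delta)$. Taking $k=M$ then gives $\frac1M\sum_{s<M}\|\nabla f(x_s)\|=O(\epsilon)$.

By Lemma B.3, some track finishes under every pattern. So $\max_{\mathcal A}\mathcal E=O(\epsilon^2)$ outside the exceptional event. On that event, $\mathcal E\le\|\nabla f(0)\|^2\le2L\Delta$, which contributes at most $2L\Delta e^{-M}\le2\epsilon^2$ to the expectation. Finally,

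$$\epsilon^2\le\sqrt{\frac{L\Delta\bar\tau\sigma^2}{K\Lambda T}}=O\Bigg(\sqrt{\frac{\tau_\star L\Delta\sigma^2}{NKT}}\Bigg).\qquad∎$$

### B.5 Proof of Proposition 5.3

Let $h=\lfloor\tau_{\max}\rfloor+1$. If $T<2h$, returning $w_1$ suffices. Otherwise use $M=\lfloor T/(2h)\rfloor\ge T/(4h)$ windows of $2h$ rounds, and make one SGD step per window.

Number the rounds of a window from 1. A device active in round $t$ evaluates a new batch at the window's point. Its response receives weight

$$\frac{\min\{t,h\}-\min\{t',h\}}h,$$

where $t'$ is its previous active round in the window, or $0$ if there is none. Every device is active at least once in rounds $h,\dots,2h$, so its weights sum to one. The server averages the weighted sums over devices.

Each weight is determined before its batch is seen. The estimation error is therefore a sum of martingale differences. The estimate is conditionally unbiased, and its mean squared error $v_s$ is at most $\sigma^2/(N^2K)$ times the expected sum of the squared weights in the window.

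The nonzero numerators of a device's weights are the lengths of disjoint waits. Lemma B.1 thus gives

$$\sum_sv_s\le\frac{4T\bar\tau\sigma^2}{NKh^2}.$$

Substituting this and $M\ge T/(4h)$ into Lemma B.2 proves the proposition. ∎
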